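# A Short Proof of the Guarantees for Fair Classification by Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Agarwal, Beygelzimer, Dudík, Langford and Wallach (2018), which bounds the running time, error and unfairness of their exponentiated-gradient reduction. The key idea is to read the running-time bound as a tail bound for a uniformly random constraint. One elementary inequality then shows both that the algorithm stops and that the sampling error concentrates. The proof has two lemmas and imports no regret bound, concentration inequality or property of Rademacher complexity. It covers the original algorithm under the original assumptions, with slightly better constants.

## 1. Introduction

A common way to train a classifier under fairness constraints is to call an unconstrained learner repeatedly, adjusting the costs of its mistakes between calls. Agarwal et al. (2018) proved that their reduction of this kind stops after polynomially many calls. They also proved that, up to sampling error, its output is fair and as accurate as the best fair classifier. This is their Theorem 3, and in this paper we ask how little is needed to prove it.

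The original proof draws on two groups of tools.

The first group comes from online learning and games. The multipliers are lifted to a simplex, and a regret bound is imported (Shalev-Shwartz, 2012, Corollary 2.14). The method of Freund and Schapire (1996) then gives the two saddle-point inequalities. Three lemmas, starting from approximate complementary slackness, turn these into guarantees on the sample.

The second group comes from empirical processes. Three more lemmas pass from the sample to the population. They import a uniform deviation bound (Boucheron et al., 2005, Theorem 3.2), a bound for translated function classes (Bartlett and Mendelson, 2002, Theorem 12(5)), and the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.4).

The later treatments we know also rest on a separate regret analysis. Cotter et al. (2019a) work with a single duality gap, as we do. They invoke a regret bound for a different update, and their feasibility bound requires control of the average multiplier. Cotter et al. (2019b) add generalization bounds to that analysis. Boubekraoui et al. (2026) extend the convergence bound to multiclass problems, again through the lifting and an imported regret bound.

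We replace the six lemmas and four imported results by two lemmas, both proved in full. Two observations make this possible.

* **Stopping and concentration follow from the same inequality.** The Hoeffding–Azuma argument does not need a martingale. It needs each increment to be centered after reweighting by the exponential of the preceding sum. The algorithm's formula for its multipliers says exactly this about a uniformly random vertex of their domain. With $N$ vertices, an event of probability below $1/N$ is empty, so the tail bound becomes a deterministic bound on the duality gap.
* **Every moment is a correlation with a random label.** Up to a term that does not involve the classifier, a bounded cost of a binary prediction is the expected product of that prediction with a $\pm1$ label. Random signs absorb such labels. Symmetrization therefore leads straight to the complexity of the classifiers, with no translation or contraction step.

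The underlying ideas are classical, and our contribution is the proof assembled from them. The calculation in Lemma 1 is that of Hoeffding (1963) and Azuma (1967). Its first use is the potential analysis of Hedge (Freund and Schapire, 1997) in probabilistic form, followed by the averaging of Freund and Schapire (1996). The closest account is Chapter 2 of Cesa-Bianchi and Lugosi (2006), where exponential weights are analyzed by Hoeffding's lemma and the centering property appears as the Blackwell condition. Its second use is the bounded-differences argument of McDiarmid (1989). Young (1995), Luo and Schapire (2014), and Rakhlin and Sridharan (2017) develop other links between such algorithms and tail bounds.

The random labels merge the convexity argument behind the contraction principle into the usual symmetrization (Giné and Zinn, 1984). They resemble the randomized removal of costs by Zadrozny et al. (2003). Finally, reading optimality and feasibility off one penalized inequality is standard in convex optimization (e.g., Beck, 2017, Chapter 3).

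Section 2 fixes the setting. Section 3 states the algorithm and its guarantees, numbered as in Agarwal et al. (2018). The appendices contain the complete proofs.

## 2. Problem Formulation

An example $Z=(X,A,Y)$ consists of features $X\in\mathcal X$, a protected attribute $A$ and a label $Y\in\{0,1\}$. We observe $n$ i.i.d. examples. Let $\mathcal H$ be a family of classifiers $h:\mathcal X\to\{0,1\}$, and let $\Delta$ be the set of distributions over $\mathcal H$. Errors and moments extend from $h$ to $Q\in\Delta$ by averaging over $h\sim Q$. As usual, suprema over $\mathcal H$ are taken to be measurable.

### 2.1 Fairness Definitions

Let $\mathcal J$ and $\mathcal K$ be finite nonempty sets. Each $j\in\mathcal J$ comes with a $[0,1]$-valued function $g_j$ and an event $\mathcal E_j$ determined by $Z$. These define the moment
$$\mu_j(h)=\mathbb E[g_j(Z,h(X))\mid\mathcal E_j].$$
Given $\mathbf M\in\mathbb R^{\mathcal K\times\mathcal J}$ and $\mathbf c\in\mathbb R^{\mathcal K}$, write $\boldsymbol\gamma(Q)=\mathbf M\boldsymbol\mu(Q)$, and call $Q$ *fair* if $\boldsymbol\gamma(Q)\le\mathbf c$.

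**Example 1 (DP).** Demographic parity uses $\mu_a(h)=\mathbb E[h(X)\mid A=a]$ and $\mu_\star(h)=\mathbb E[h(X)]$, with constraints $\pm(\mu_a-\mu_\star)\le0$.

**Example 2 (EO).** Equalized odds conditions both moments on $Y=y$ as well, giving constraints $\pm(\mu_{(a,y)}-\mu_{(\star,y)})\le0$.

### 2.2 Fair Classification

Let $\mathrm{err}(h)=\mathbb E[g_{\mathrm{err}}(Z,h(X))]$ for a $[0,1]$-valued loss, such as $\mathbf 1\{h(X)\ne Y\}$. Our benchmark is a fair $Q^\star\in\Delta$ of least error.

Write $\widehat{\mathrm{err}}$, $\widehat{\boldsymbol\mu}$ and $\widehat{\boldsymbol\gamma}$ for the empirical quantities. Thus $\widehat\mu_j$ is an average over the $n_j$ examples in $\mathcal E_j$. It is undefined when $n_j=0$, and nothing is asserted about such samples. Given slacks $\varepsilon_k\ge0$, the empirical violation of constraint $k$ is
$$r_k(Q)=\widehat\gamma_k(Q)-c_k-\varepsilon_k .$$

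## 3. Reductions Approach

### 3.1 Reduction

The reduction works with the Lagrangian
$$L(Q,\boldsymbol\lambda)=\widehat{\mathrm{err}}(Q)+\boldsymbol\lambda^\top\mathbf r(Q),
\qquad
\boldsymbol\lambda\in\Lambda=\{\boldsymbol\lambda\in\mathbb R_+^{\mathcal K}:\|\boldsymbol\lambda\|_1\le B\}.$$
The set $\Lambda$ has $|\mathcal K|+1$ vertices, namely $\mathbf 0$ and the scaled basis vectors $B\mathbf e_k$. A pair $(\widehat Q,\widehat{\boldsymbol\lambda})\in\Delta\times\Lambda$ is a *$\nu$-approximate saddle point* if
$$L(\widehat Q,\boldsymbol\lambda)-\nu\le L(\widehat Q,\widehat{\boldsymbol\lambda})\le L(Q,\widehat{\boldsymbol\lambda})+\nu
\qquad\text{for all }Q\in\Delta,\ \boldsymbol\lambda\in\Lambda. \tag{1}$$

**Algorithm 1** (Agarwal et al., 2018). Given $B,\nu,\eta>0$, start from $\boldsymbol\theta_1=\mathbf 0$. For $t=1,2,\dots$:

1. Put $\lambda_{t,k}=Be^{\theta_{t,k}}\big/\bigl(1+\sum_{k'}e^{\theta_{t,k'}}\bigr)$ for $k\in\mathcal K$.
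2. Choose any $h_t\in\arg\min_{h\in\mathcal H}L(h,\boldsymbol\lambda_t)$.
3. Let $\widehat Q_t$ be the uniform mixture of $h_1,\dots,h_t$, and let $\widehat{\boldsymbol\lambda}_t$ be the mean of $\boldsymbol\lambda_1,\dots,\boldsymbol\lambda_t$.
4. Compute $\overline L_t=\max_{\boldsymbol\lambda\in\Lambda}L(\widehat Q_t,\boldsymbol\lambda)$, $\ \underline L_t=\min_{h}L(h,\widehat{\boldsymbol\lambda}_t)$, and
$$\nu_t=\max\bigl\{\overline L_t-L(\widehat Q_t,\widehat{\boldsymbol\lambda}_t),\ L(\widehat Q_t,\widehat{\boldsymbol\lambda}_t)-\underline L_t\bigr\}.$$
5. If $\nu_t\le\nu$, return $(\widehat Q_t,\widehat{\boldsymbol\lambda}_t)$. Otherwise put $\boldsymbol\theta_{t+1}=\boldsymbol\theta_t+\eta\,\mathbf r(h_t)$.

Up to a constant, $L(h,\boldsymbol\lambda)$ is a sum of costs of the individual predictions $h(X_i)$. Each minimization over $h$ is therefore one call to a cost-sensitive learner. The stopping test is exactly condition (1).

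**Theorem 1.** *Let $\rho=\max_h\|\mathbf r(h)\|_\infty$. In every iteration $T$ of Algorithm 1,*
$$\nu_T\le\overline L_T-\underline L_T\le\frac{B\ln(|\mathcal K|+1)}{\eta T}+\frac{\eta\rho^2B}{2}.$$
*Hence, if $\eta\rho^2B\le\nu$, the algorithm returns a $\nu$-approximate saddle point within $\lceil 2B\ln(|\mathcal K|+1)/(\eta\nu)\rceil$ iterations.*

The proof is in Appendix B. The original learning rate $\eta=\nu/(2\rho^2B)$ gives the original count $4\rho^2B^2\ln(|\mathcal K|+1)/\nu^2$, rounded up. Twice that rate is also allowed, and halves the count.

### 3.2 Error Analysis

Sampling error is measured by the Rademacher complexity
$$R_m(\mathcal H)=\sup_{x_1,\dots,x_m}\mathbb E\sup_{h\in\mathcal H}\Bigl|\frac1m\sum_{i=1}^m\sigma_ih(x_i)\Bigr|,$$
where the $\sigma_i$ are independent uniform signs.

**Assumption 1.** For some $C,C'\ge0$ and $\alpha\le1/2$, we have $R_m(\mathcal H)\le Cm^{-\alpha}$ for all $m$, and $\varepsilon_k=C'\sum_j|M_{k,j}|\,n_j^{-\alpha}$ for all $k$.

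For $\delta\in(0,1)$, put
$$C_\delta=2C+\sqrt{\ln(2/\delta)/2}.$$
We will require $C'\ge C_\delta$. This is implied by the original requirement $C'\ge2C+2+\sqrt{\ln(4/\delta)/2}$.

**Theorem 2.** *Suppose Assumption 1 holds with $C'\ge C_\delta$. With probability at least $1-(|\mathcal J|+1)\delta$, every $\nu$-approximate saddle point $(\widehat Q,\widehat{\boldsymbol\lambda})$ satisfies*
$$\begin{aligned}
\mathrm{err}(\widehat Q)&\le\mathrm{err}(Q^\star)+2\nu+2C_\delta n^{-\alpha},\\
\gamma_k(\widehat Q)&\le c_k+\frac{1+2\nu}{B}+2C'\sum_j|M_{k,j}|\,n_j^{-\alpha}\qquad\text{for all }k.
\end{aligned}$$

Choosing $\nu$ and $1/B$ of the same order as the sampling error gives the main theorem. Both results are proved in Appendix C.

**Theorem 3 (Main theorem).** *Suppose Assumption 1 holds with $C'\ge C_\delta$. Run Algorithm 1 with*
$$\nu=\nu_0n^{-\alpha},\qquad B=B_0n^{\alpha},\qquad\eta=\eta_0\rho^{-2}n^{-2\alpha},$$
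*where $\nu_0,B_0,\eta_0$ are positive constants and $\eta_0\le\nu_0/B_0$. It stops within $O(\rho^2n^{4\alpha}\ln(|\mathcal K|+1))$ iterations. With probability at least $1-(|\mathcal J|+1)\delta$, its output satisfies*
$$\begin{aligned}
\mathrm{err}(\widehat Q)&\le\mathrm{err}(Q^\star)+\widetilde O(n^{-\alpha}),\\
\gamma_k(\widehat Q)&\le c_k+\sum_j|M_{k,j}|\,\widetilde O(n_j^{-\alpha})\qquad\text{for all }k.
\end{aligned}$$

The original learning rate is the case $\eta_0=\nu_0/(2B_0)$. As in the original statement, $\widetilde O$ hides problem constants and polynomial dependence on $\ln(1/\delta)$, including the factor $C'$. The proof gives all constants explicitly.

**Example 3 (DP and EO).** Take $\nu_0=B_0=\eta_0=1$ and $\alpha\ge0$. On the event of Theorem 2, the demographic disparity $|\mu_a(\widehat Q)-\mu_\star(\widehat Q)|$ is at most $(3+4C')\,n_a^{-\alpha}$ for every $a$. For equalized odds, the same bound holds with $n_{(a,y)}$ in place of $n_a$.

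## 4. Conclusion

The guarantees of the exponentiated-gradient reduction follow from one symmetrization and one tail bound. The tail bound is applied once to a random vertex of $\Lambda$ and once to the random sample. The rates are those of Agarwal et al. (2018). Binary predictions enter the proof only through the random labels of Lemma 2, so that is the step a multiclass version would need to replace.

## References

Agarwal, A., Beygelzimer, A., Dudík, M., Langford, J., and Wallach, H. A reductions approach to fair classification. *ICML*, 2018. arXiv:1803.02453.

Azuma, K. Weighted sums of certain dependent random variables. *Tôhoku Math. J.*, 19, 1967.

Bartlett, P. L. and Mendelson, S. Rademacher and Gaussian complexities: Risk bounds and structural results. *JMLR*, 3, 2002.

Beck, A. *First-Order Methods in Optimization*. SIAM, 2017.

Boubekraoui, M., d'Aloisio, G., and Di Marco, A. A generalised exponentiated gradient approach to enhance fairness in binary and multi-class classification tasks. arXiv:2603.21393, 2026.

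Boucheron, S., Bousquet, O., and Lugosi, G. Theory of classification: A survey of some recent advances. *ESAIM: Probab. Stat.*, 9, 2005.

Cesa-Bianchi, N. and Lugosi, G. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

Cotter, A., Jiang, H., and Sridharan, K. Two-player games for efficient non-convex constrained optimization. *ALT*, 2019a. arXiv:1804.06500.

Cotter, A., Gupta, M., Jiang, H., Srebro, N., Sridharan, K., Wang, S., Woodworth, B., and You, S. Training well-generalizing classifiers for fairness metrics and other data-dependent constraints. *ICML*, 2019b. arXiv:1807.00028.

Freund, Y. and Schapire, R. E. Game theory, on-line prediction and boosting. *COLT*, 1996.

Freund, Y. and Schapire, R. E. A decision-theoretic generalization of on-line learning and an application to boosting. *J. Comput. Syst. Sci.*, 55, 1997.

Giné, E. and Zinn, J. Some limit theorems for empirical processes. *Ann. Probab.*, 12, 1984.

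Hoeffding, W. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58, 1963.

Ledoux, M. and Talagrand, M. *Probability in Banach Spaces*. Springer, 1991.

Luo, H. and Schapire, R. E. A drifting-games analysis for online learning and applications to boosting. *NIPS*, 2014. arXiv:1406.1856.

McDiarmid, C. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

Rakhlin, A. and Sridharan, K. On equivalence of martingale tail bounds and deterministic regret inequalities. *COLT*, 2017. arXiv:1510.03925.

Shalev-Shwartz, S. Online learning and online convex optimization. *Found. Trends Mach. Learn.*, 4, 2012.

Young, N. E. Randomized rounding without solving the linear program. *SODA*, 1995.

Zadrozny, B., Langford, J., and Abe, N. Cost-sensitive learning by cost-proportionate example weighting. *ICDM*, 2003.

## A. A Tail Bound

**Lemma 1 (Reweighted Hoeffding–Azuma bound).** *Let $s>0$ and $w\ge0$. Let $\xi_1,\dots,\xi_T$ be bounded random variables with partial sums $S_t$, where $S_0=0$. Suppose that for each $t$ there is a random variable $\ell_t$ such that, almost surely,*
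$$\ell_t\le\xi_t\le\ell_t+w\qquad\text{and}\qquad\mathbb E\bigl[\xi_te^{sS_{t-1}}\bigm|\ell_t\bigr]=0.$$
*Then, for every $\beta\in(0,1)$,*
$$\mathbb P\Bigl[S_T>\frac{\ln(1/\beta)}{s}+\frac{sw^2T}{8}\Bigr]<\beta.$$

*Proof.* Let $\psi(u)=\ln\mathbb E[e^{sS_{t-1}+u\xi_t}\mid\ell_t]$. Then $\psi'(u)$ and $\psi''(u)$ are the mean and variance of $\xi_t$ under the conditional law reweighted by $e^{sS_{t-1}+u\xi_t}$. The second hypothesis gives $\psi'(0)=0$. The first gives $\psi''\le w^2/4$, because $\xi_t$ lies within $w/2$ of $\ell_t+w/2$. Hence $\psi(s)\le\psi(0)+s^2w^2/8$.

Exponentiating and averaging over $\ell_t$ gives $\mathbb Ee^{sS_t}\le e^{s^2w^2/8}\,\mathbb Ee^{sS_{t-1}}$, so $\mathbb Ee^{sS_T}\le e^{s^2w^2T/8}$. On the event in the statement, $e^{sS_T}$ strictly exceeds $1/\beta$ times this bound. That event must therefore have probability less than $\beta$. ∎

## B. Proof of Theorem 1

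Fix the sample and the first $T$ iterations of the run. The only randomness in this proof is a uniformly chosen vertex $\mathbf V$ of $\Lambda$. Step 1 of the algorithm can be written as
$$\boldsymbol\lambda_t=\frac{\mathbb E\bigl[\mathbf Ve^{\mathbf V^\top\boldsymbol\theta_t/B}\bigr]}{\mathbb E\bigl[e^{\mathbf V^\top\boldsymbol\theta_t/B}\bigr]}. \tag{2}$$
Put $s=\eta/B$ and
$$\xi_t=L(h_t,\mathbf V)-L(h_t,\boldsymbol\lambda_t)=(\mathbf V-\boldsymbol\lambda_t)^\top\mathbf r(h_t).$$
Since $|\mathbf V^\top\mathbf r(h_t)|\le\rho B$, each $\xi_t$ lies in a nonrandom interval of length $w=2\rho B$. Since $\boldsymbol\theta_t=\eta\sum_{t'<t}\mathbf r(h_{t'})$, the variable $sS_{t-1}$ equals $\mathbf V^\top\boldsymbol\theta_t/B$ plus a constant. Thus (2) gives $\mathbb E[\xi_te^{sS_{t-1}}]=0$.

Apply Lemma 1 with $\beta=1/(|\mathcal K|+1)$. Each vertex has probability $\beta$, so the exceptional event is empty. At every vertex, therefore,
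$$\frac{S_T}{T}\le\frac{B\ln(|\mathcal K|+1)}{\eta T}+\frac{\eta\rho^2B}{2}.$$
On the other hand, $L(h_t,\boldsymbol\lambda_t)\le L(h,\boldsymbol\lambda_t)$ for every $h$, and $L$ is affine in each argument. Hence
$$\frac{S_T}{T}\ge L(\widehat Q_T,\mathbf V)-L(h,\widehat{\boldsymbol\lambda}_T).$$
The maximum of the right side over vertices and classifiers is $\overline L_T-\underline L_T$. This is at least $\nu_T$, because $\underline L_T\le L(\widehat Q_T,\widehat{\boldsymbol\lambda}_T)\le\overline L_T$.

Finally, if $\eta\rho^2B\le\nu$ and $T\ge2B\ln(|\mathcal K|+1)/(\eta\nu)$, both terms of the bound are at most $\nu/2$, and the algorithm stops. ∎

## C. Proofs of Theorems 2 and 3

One deviation bound serves for the error and for all the moments.

**Lemma 2 (Uniform deviation).** *Let $Z_1,\dots,Z_m$ be i.i.d. examples from any distribution. Let $g$ take values in $[0,1]$, and put $f_h(Z)=g(Z,h(X))$. With probability at least $1-\delta$,*
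$$\sup_{h\in\mathcal H}\Bigl|\frac1m\sum_{i=1}^mf_h(Z_i)-\mathbb Ef_h\Bigr|\le2R_m(\mathcal H)+\sqrt{\frac{\ln(2/\delta)}{2m}}.$$

*Proof.* We bound the mean and the tail of $F=\sup_h\sum_i(f_h(Z_i)-\mathbb Ef_h)$.

*Mean.* Attach to an example $Z$ a random label $\tau\in\{-1,1\}$ with $\mathbb E[\tau\mid Z]=g(Z,1)-g(Z,0)$. This is possible because the difference lies in $[-1,1]$. As $h$ is binary,
$$f_h(Z)=g(Z,0)+\mathbb E[\tau h(X)\mid Z].$$
Label the $Z_i$ independently, and take an independent copy $(Z_i',\tau_i')_{i\le m}$ of the labeled sample. With $D_i(h)=\tau_ih(X_i)-\tau_i'h(X_i')$, we have
$$F=\sum_i\bigl(g(Z_i,0)-\mathbb Eg(Z,0)\bigr)+\sup_h\,\mathbb E\Bigl[\sum_iD_i(h)\Bigm|Z_1,\dots,Z_m\Bigr].$$
The first sum has mean zero. Moving the supremum inside the conditional expectation, and introducing independent uniform signs $\sigma_i$, we get
$$\mathbb EF\le\mathbb E\sup_h\sum_iD_i(h)=\mathbb E\sup_h\sum_i\sigma_iD_i(h)\le2\,\mathbb E\sup_h\Bigl|\sum_i\sigma_i\tau_ih(X_i)\Bigr|\le2mR_m(\mathcal H).$$
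The equality holds because swapping the $i$th labeled example with its copy negates $D_i$ and preserves the joint law. The last step holds because, given the labeled sample, the products $\sigma_i\tau_i$ are independent uniform signs.

*Tail.* Let $\xi_t=\mathbb E[F\mid Z_1,\dots,Z_t]-\mathbb E[F\mid Z_1,\dots,Z_{t-1}]$, so that $S_m=F-\mathbb EF$. Changing $Z_t$ alone changes $F$ by at most $1$, and by independence the same holds for $\xi_t$. So $\xi_t\in[\ell_t,\ell_t+1]$, where $\ell_t$ is its essential infimum over $Z_t$. Both $\ell_t$ and $S_{t-1}$ are functions of $Z_1,\dots,Z_{t-1}$, and given these examples $\xi_t$ has mean zero.

Lemma 1 therefore applies with $w=1$, $\beta=\delta/2$ and $s=\sqrt{8\ln(2/\delta)/m}$. Except with probability at most $\delta/2$, it gives
$$F\le\mathbb EF+\sqrt{m\ln(2/\delta)/2}.$$
Dividing by $m$ bounds the upward deviations. The same argument for $1-g$ bounds the downward ones. ∎

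**Proof of Theorem 2.** For a fixed $j$, condition on the set of indices $i$ with $Z_i\in\mathcal E_j$. These examples are then $n_j$ i.i.d. draws from the law of $Z$ given $\mathcal E_j$, so Lemma 2 applies to them with $g_j$. It also applies to the whole sample with $g_{\mathrm{err}}$. Its bound is at most $C_\delta m^{-\alpha}$ because $\alpha\le1/2$, and it extends from $h$ to $Q$ by averaging. By a union bound, with probability at least $1-(|\mathcal J|+1)\delta$, all $Q$ and $k$ satisfy
$$|\widehat{\mathrm{err}}(Q)-\mathrm{err}(Q)|\le C_\delta n^{-\alpha},
\qquad
|\widehat\gamma_k(Q)-\gamma_k(Q)|\le C_\delta\sum_j|M_{k,j}|\,n_j^{-\alpha}\le\varepsilon_k. \tag{3}$$

On this event $\mathbf r(Q^\star)\le\mathbf 0$, since $Q^\star$ is fair. So (1) gives, for every $\boldsymbol\lambda\in\Lambda$,
$$\widehat{\mathrm{err}}(\widehat Q)+\boldsymbol\lambda^\top\mathbf r(\widehat Q)\le L(Q^\star,\widehat{\boldsymbol\lambda})+2\nu\le\widehat{\mathrm{err}}(Q^\star)+2\nu.$$
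At $\boldsymbol\lambda=\mathbf 0$, this reads $\widehat{\mathrm{err}}(\widehat Q)\le\widehat{\mathrm{err}}(Q^\star)+2\nu$. At $\boldsymbol\lambda=B\mathbf e_k$, it gives $\widehat\gamma_k(\widehat Q)\le c_k+\varepsilon_k+(1+2\nu)/B$, because errors lie in $[0,1]$. Applying (3) to these two inequalities proves the theorem. ∎

**Proof of Theorem 3.** The parameters satisfy $\eta\rho^2B\le\nu$. By Theorem 1, the algorithm returns a $\nu$-approximate saddle point within
$$\Bigl\lceil\frac{2B_0}{\eta_0\nu_0}\,\rho^2n^{4\alpha}\ln(|\mathcal K|+1)\Bigr\rceil$$
iterations. On the event of Theorem 2, its excess error is at most $2(\nu_0+C_\delta)n^{-\alpha}$.

For the constraints, let $m_k=\sum_j|M_{k,j}|$. If $m_k>0$ and $\alpha\ge0$, then $\nu\le\nu_0$ and $n^{-\alpha}\le n_j^{-\alpha}$, so Theorem 2 gives
$$\gamma_k(\widehat Q)\le c_k+\Bigl(2C'+\frac{1+2\nu_0}{B_0m_k}\Bigr)\sum_j|M_{k,j}|\,n_j^{-\alpha}.$$
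If $m_k=0$ or $\alpha<0$, then directly
$$\gamma_k(\widehat Q)-c_k\le\gamma_k(\widehat Q)-\gamma_k(Q^\star)\le m_k\le\sum_j|M_{k,j}|\,n_j^{-\alpha}.\qquad∎$$

**Remark.** The original Theorem 2 also has a version in terms of $p_j^\star=\mathbb P[\mathcal E_j]$, under the condition $np_j^\star\ge8\ln(2/\delta)$ for all $j$. The main theorem does not use it, but it follows quickly. Since $\mathbb E\,2^{-n_j}=(1-p_j^\star/2)^n\le e^{-np_j^\star/2}$, Markov's inequality gives
$$\mathbb P[n_j\le np_j^\star/2]\le(2/e)^{np_j^\star/2}\le e^{-np_j^\star/8}\le\delta/2.$$
The original requirement on $C'$ implies $C'\ge C_{\delta/2}$, so Theorem 2 may be applied with $\delta/2$. For $\alpha\ge0$, a union bound then replaces each $n_j$ in its conclusion by $np_j^\star/2$, with total failure probability at most $(|\mathcal J|+1)\delta$. For $\alpha<0$, the bound $\gamma_k(\widehat Q)-c_k\le m_k$ again suffices.
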